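# How Large Can the Dai–Liao Parameter Be? Convergence Thresholds and Counterexamples for Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The untruncated conjugate gradient method of Dai and Liao is known to converge for uniformly convex functions. We study it for continuously differentiable quasiconvex functions with a bounded level set, assuming descent directions and parameters $0\le t_k\le t+\theta\|y_k\|^2/s_k^Ty_k$. For the Wolfe line search with curvature constant $\sigma\le 0.04$, the relation $\liminf\|g_k\|=0$ is guaranteed for all Armijo constants if and only if $\theta\le 3+2\sqrt2$. For the strong Wolfe line search, the corresponding threshold is $1+1/\sigma+O(\sigma)$ as $\sigma\to0$. The threshold always exceeds 2, so the untruncated Dai–Kou and Hager–Zhang methods converge on this class. The upper bounds come from infinitely differentiable pseudoconvex functions of two variables, with small Armijo constants and suitably chosen admissible steps. Such examples also exist for the truncated formula of Dai and Liao.

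**Key Words.** Conjugate gradient, Conjugacy condition, Quasiconvex function, Wolfe line search, Counterexample.

**AMS Classification.** 65K05, 90C26, 90C30.

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Dai and Liao [6] determine $\beta_{k+1}$ from the conjugacy condition

$$d_{k+1}^Ty_k=-t_k\,g_{k+1}^Ts_k,\qquad t_k\ge0, \tag{1.3}$$

which gives

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k-t_kg_{k+1}^Ts_k}{d_k^Ty_k}. \tag{1.4}$$

For $t_k=0$ this is the Hestenes–Stiefel (HS) formula. They also introduce the truncated formula

$$\beta_{k+1}=\frac{\max\{g_{k+1}^Ty_k,0\}-t_kg_{k+1}^Ts_k}{d_k^Ty_k}. \tag{1.5}$$

We refer to these as method (1.4) and method (1.5). The step-length $\alpha_k>0$ is required to satisfy

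$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k, \tag{1.6}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{1.7}$$

where $0<\delta<\sigma_1<1$ and $0<\sigma_2\le\infty$. The Wolfe line search has $\sigma_2=\infty$, and the strong Wolfe line search has $\sigma_2=\sigma_1$.

In [6], the parameter is constant, the gradient is Lipschitz continuous, and the strong Wolfe line search is used. Method (1.4) is shown to converge for uniformly convex functions if its directions are descent directions. Method (1.5) is shown to converge for general functions with a bounded level set under sufficient descent.

In [10], Hager and Zhang take $t_k=\theta\|y_k\|^2/s_k^Ty_k$ with $\theta=2$, and in [5] Dai and Kou arrive at $\theta=1$. Every $\theta>1/4$ gives sufficient descent [11]. The analyses in [5] and [10] again use uniform convexity for the untruncated formula and a truncation for general functions. The choice of the parameter was posed as an open problem in [1]; see [3] and [4] for the many later proposals.

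In [13], Powell shows that the Polak–Ribière–Polyak method, which is method (1.4) with exact line searches, can cycle on a nonconvex function. Recently Diao [7] has given counterexamples in two variables, for arbitrary strong Wolfe constants, for a class of methods that includes the HS method. These results leave open what happens for quasiconvex functions, that is, functions whose sublevel sets are convex.

This paper treats that class. We allow any parameters with

$$0\le t_k\le t+\theta\,\frac{\|y_k\|^2}{s_k^Ty_k}, \tag{1.8}$$

where $t,\theta\ge0$ are constants. Call $\theta$ *safe* for $(\sigma_1,\sigma_2)$ if

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.9}$$

holds for every infinite run of method (1.4) that has descent directions and satisfies (1.6)–(1.8). Here $n$, $t$ and $\delta\in(0,\sigma_1)$ are arbitrary, and $f$ is any continuously differentiable quasiconvex function whose initial level set is bounded. Let $\Theta(\sigma_1,\sigma_2)$ be the supremum of the safe values, and put

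$$\rho=\min\{\sigma_2,\sqrt2-1\},\qquad \theta^*=\frac{1+\rho}{\rho(1-\rho)}=\min_{0<\tau<1,\ \tau\le\sigma_2}\frac{1+\tau}{\tau(1-\tau)}. \tag{1.10}$$

We prove that

$$\max\Big\{1+\frac1{\sigma_2},\ \min\Big\{\theta^*,\,1+\frac1{\sqrt{\sigma_1}}\Big\}\Big\}\le\Theta(\sigma_1,\sigma_2)\le\theta^*, \tag{1.11}$$

and that the left-hand value, which exceeds 2, is itself safe. The two bounds agree when $\sigma_1\le(\theta^*-1)^{-2}$. In particular,

$$\Theta(\sigma,\infty)=3+2\sqrt2\qquad\text{for }\sigma\le(3-2\sqrt2)/4=0.0428\ldots. \tag{1.12}$$

For the strong Wolfe line search, a second example gives

$$1+\frac1\sigma\le\Theta(\sigma,\sigma)\le\Big(1+\frac1\sigma\Big)(1+3\sigma^2)\qquad\text{for all sufficiently small }\sigma. \tag{1.13}$$

Section 2 describes one step of the method near a flat piece of a level surface. The lower bounds are proved in Section 3, and the examples are constructed in Section 4.

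## 2. The Conjugacy Condition near a Flat Piece of a Level Surface

Let $d_k$ be a descent direction and let (1.7) hold, so that $s_k^Ty_k>0$. Define

$$u_k=\frac{d_k}{\|d_k\|},\quad \varepsilon_k=-g_k^Tu_k,\quad q_k=\frac{u_k}{\varepsilon_k},\quad \tau_k=g_{k+1}^Tq_k,\quad \omega_k=\frac{\tau_k}{1+\tau_k},\quad b_k=\frac{\beta_{k+1}d_k^Ty_k}{\|g_{k+1}\|^2}. \tag{2.1}$$

Condition (1.7) says that $-\sigma_1\le\tau_k\le\sigma_2$. Since $d_k/d_k^Ty_k=(1-\omega_k)q_k$, relation (1.2) gives

$$-g_{k+1}^Td_{k+1}=(1-\omega_kb_k)\|g_{k+1}\|^2 \tag{2.2}$$

and, if $d_{k+1}$ is a descent direction,

$$(1-\omega_kb_k)\,q_{k+1}=(1-\omega_k)b_k\,q_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{2.3}$$

By (1.8) we may write $t_k=t_k'+\theta_k\|y_k\|^2/s_k^Ty_k$ with $t_k'\in[0,t]$ and $\theta_k\in[0,\theta]$. As $\omega_k=g_{k+1}^Ts_k/s_k^Ty_k$, method (1.4) has

$$b_k\|g_{k+1}\|^2=g_{k+1}^Ty_k-\theta_k\omega_k\|y_k\|^2-t_k'g_{k+1}^Ts_k. \tag{2.4}$$

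For method (1.5) the first term is replaced by its positive part. In both cases, if $\theta_k>1/4$, completing the square in (2.2) gives the descent bound of [11],

$$g_{k+1}^Td_{k+1}\le-\Big(1-\frac1{4\theta_k}\Big)\|g_{k+1}\|^2. \tag{2.5}$$

Suppose that along a sequence of steps $g_k\to a\nu$ and $g_{k+1}\to a'\nu$, where $a,a'>0$ and $\|\nu\|=1$. Suppose also that $g_{k+1}^Ts_k\to0$, $\omega_k\to\omega$ and $\theta_k\to\theta'$. With $v=1-a/a'$, the limit of $b_k$ is

$$b=v-\theta'\omega v^2\ \text{ for (1.4)},\qquad b=\max\{v,0\}-\theta'\omega v^2\ \text{ for (1.5)}. \tag{2.6}$$

When $\varepsilon_k$ is small, (2.3) shows that the method keeps its direction if $b>0$ and reverses it if $b<0$.

Parallel gradients arise naturally for quasiconvex functions. Such functions satisfy

$$f(x')\le f(x)\ \Longrightarrow\ \nabla f(x)^T(x'-x)\le0. \tag{2.7}$$

In the next two lemmas, which are elementary, $f$ is quasiconvex and continuously differentiable on $R^n$.

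**Lemma 2.1.** *Suppose that $f(z_0)=f(z_1)$, that the gradients at $z_0$ and $z_1$ are nonzero, and that $\nabla f(z_0)^T(z_1-z_0)=0$. Then on the segment $[z_0,z_1]$ the function $f$ is constant, $\nabla f$ is a positive multiple of $\nabla f(z_0)$, and $1/\|\nabla f\|$ is affine.*

*Proof.* Put $z_\lambda=(1-\lambda)z_0+\lambda z_1$ and $G_\lambda=\nabla f(z_\lambda)$, and let $0<\lambda<1$. We have $f(z_\lambda)\le f(z_0)$. If the inequality were strict, then (2.7) would fail for $x=z_0$ and $x'=z_\lambda+hG_0$ with small $h>0$. So $f$ is constant on the segment.

Let $G_0^Tw_0=G_1^Tw_1=c$ and $w=(1-\lambda)w_0+\lambda w_1$. Then

$$f(z_\lambda+hw)\le\max\{f(z_0+hw_0),f(z_1+hw_1)\}=f(z_\lambda)+hc+o(h).$$

Since $h$ may have either sign, $G_\lambda^Tw=c$. Taking $c=0$ shows that $G_\lambda=\mu_0G_0=\mu_1G_1$ for some scalars $\mu_0,\mu_1$. Taking $c=1$ shows that $G_\lambda\ne0$ and $(1-\lambda)\mu_0+\lambda\mu_1=1$. By continuity in $\lambda$, the multiples are positive. Hence $1/\|G_\lambda\|=(1-\lambda)/\|G_0\|+\lambda/\|G_1\|$. $\square$

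**Lemma 2.2.** *Let $x\to z$ and $x'\to z'$ along two sequences, where $f(z)=f(z')$, $a=\|\nabla f(z)\|>0$ and $a'=\|\nabla f(z')\|>0$. Put*

$$D=\frac{\nabla f(x)^T(x'-x)}{\|\nabla f(x)\|},\qquad D'=\frac{\nabla f(x')^T(x-x')}{\|\nabla f(x')\|}.$$

*Then $a'D+aD'\le o(|D|+|D'|)$.*

*Proof.* By symmetry we may assume that $\Delta=f(x)-f(x')\ge0$. Fix $h\in(0,1)$ and go far enough along the sequences. Moving $x'$ a distance $(1-h)\Delta/a'$ in the direction $\nabla f(x)$ raises $f$ by at most $\Delta$. Moving $x$ a distance $(1+h)\Delta/a$ in the direction $-\nabla f(x)$ lowers $f$ by at least $\Delta$. So (2.7) gives $a'D\le-(1-h)\Delta$ and $aD'\le(1+h)\Delta$. Therefore $a'D+aD'\le2h\Delta\le2ha'|D|/(1-h)$. $\square$

## 3. Convergence Analysis

The following is assumed in all statements of this section.

**Assumption 3.1.**

(i) *The function $f$ is continuously differentiable and quasiconvex on $R^n$, and $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.*

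(ii) *For all $k\ge1$, we have $g_k^Td_k<0$, and (1.6)–(1.8) hold.*

No Lipschitz condition and no sufficient descent condition is needed. Our argument builds on two observations of Powell [12] and of Gilbert and Nocedal [9]: a small change in the gradient nearly restarts the method, and long search directions turn slowly. We use them to reduce a failing run to a system of scalar relations.

**Lemma 3.2.** *Consider method (1.4) or (1.5), and suppose that $0<\gamma\le\|g_k\|\le\Gamma$ for all $k$. Then there are real sequences, indexed by $j\ge0$,*

$$a_j\in[\gamma,\Gamma],\quad p_j\in(0,1],\quad \bar\tau_j\in[-\sigma_1,\sigma_2],\quad\bar\theta_j\in[0,\theta],\quad\pi_j,$$

*with the following properties. Put $v_j=1-a_j/a_{j+1}$ and $\bar\omega_j=\bar\tau_j/(1+\bar\tau_j)$, and define $\bar b_j$ by (2.6) from $v_j,\bar\omega_j,\bar\theta_j$. Then $v_j\bar b_j\ne0$. With $c_j=(1+\bar\tau_j)/|\bar b_j|$ and a constant $C$, for all $i$ and $j$,*

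$$\operatorname{sgn}v_{j+1}=\operatorname{sgn}(v_j\bar b_j),\qquad p_{j+1}=(c_j-\bar\tau_j\operatorname{sgn}\bar b_j)\,p_j, \tag{3.1}$$

$$p_j\le C|a_{j+1}-a_j|\,p_{j+1}, \tag{3.2}$$

$$\pi_{j+1}-\pi_j=(\operatorname{sgn}v_j)\,p_j\,(a_j^{-2}+\bar\tau_ja_{j+1}^{-2}), \tag{3.3}$$

$$(\pi_i-\pi_j)(a_i-a_j)\ge0. \tag{3.4}$$

*The sequence $\{a_j\}$ does not converge. Moreover, there is a segment in $\mathcal L$ on which $f$ is constant and $\nabla f$ is not.*

*Proof.* Condition (1.6) gives $\varepsilon_k\|s_k\|\to0$, and (1.7) gives $(1-\sigma_1)\varepsilon_k\le\|y_k\|$. Since $\nabla f$ is uniformly continuous on $\mathcal L$, it follows that $\varepsilon_k\to0$. Thus infinitely many $k$ satisfy $\varepsilon_{k+j}\le\varepsilon_k$ for all $j\ge0$. Along a diagonal subsequence of these $k$ we have, for every $j$,

$$x_{k+j}\to z_j,\quad u_{k+j}\to e_j,\quad\omega_{k+j}\to\bar\omega_j\le1,\quad\theta_{k+j}\to\bar\theta_j,\quad\varepsilon_{k+j}/\varepsilon_k\to p_j\in[0,1].$$

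All limits below are taken along this subsequence, and the constants in $O(\cdot)$ may depend on $j$.

The values $f(z_j)$ are equal, $z_{j+1}-z_j$ is a nonnegative multiple of $e_j$, and $\nabla f(z_j)^Te_j=0$. By Lemma 2.1, $f$ is constant on each $[z_j,z_{j+1}]$, and $\nabla f(z_j)=a_j\nu$ for a single unit vector $\nu$ and numbers $a_j\in[\gamma,\Gamma]$. Hence $b_{k+j}\to\bar b_j$ by (2.6).

We claim that

$$1-\bar\omega_j\bar b_j\ge\gamma/(2\Gamma). \tag{3.5}$$

The left side is at least $1-\max\{\bar\omega_jv_j,0\}$. If $\bar\omega_j$ and $v_j$ are positive, this is at least $1-v_j\ge\gamma/\Gamma$. If both are negative, put $r=a_{j+1}/a_j<1$. Lemma 2.2, applied to $x_{k+j}$ and $x_{k+j+1}$ and divided by $|g_{k+j}^Ts_{k+j}|$, gives $\lim\tau_{k+j}\ge-r^2$. Then

$$\bar\omega_jv_j\le\frac{r^2}{1-r^2}\cdot\frac{1-r}{r}<\frac12 .$$

This proves (3.5).

Let $M_j=(1-\bar\omega_j)\bar b_j/(1-\bar\omega_j\bar b_j)$. By (2.3) and (3.5),

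$$q_{k+j+1}=(M_j+o(1))\,q_{k+j}+O(1), \tag{3.6}$$

where the coefficient of $q_{k+j}$ is a scalar. Therefore $p_j=|M_j|p_{j+1}$. Since $p_0=1$, induction shows that every $p_j$ and $M_j$ is nonzero. Consequently $\bar\omega_j<1$, so that $\bar\tau_j=\lim\tau_{k+j}$ is finite. Also $\bar b_j\ne0$, $v_j\ne0$ and $e_{j+1}=(\operatorname{sgn}\bar b_j)e_j$.

The identity $p_j=|M_j|p_{j+1}$ is the second relation in (3.1), and together with (3.5) and (2.6) it gives (3.2). If $\{a_j\}$ converged, (3.2) would force $p_j\to\infty$, which is impossible. The segment $[z_0,z_1]$ has the property stated in the lemma.

All the $z_j$ lie on one line. Lemma 2.1, applied to the two extreme points among $z_0,\dots,z_m$ for each $m$, shows that $1/a_j$ is a nonconstant affine function of the position of $z_j$. Hence

$$z_j=z^\circ+(\ell/a_j)\,e$$

for some point $z^\circ$, some $\ell>0$ and $e=\pm e_0$. It follows that $e_j=-(\operatorname{sgn}v_j)e$, which gives the first relation in (3.1).

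It remains to construct $\pi_j$. By (3.6), $\varepsilon_kq_{k+j}=m_{kj}u_k+O(\varepsilon_k)$, where the scalar $m_{kj}$ has a nonzero limit. So $x_{k+j}$ lies within $O(\varepsilon_k)$ of the line through $x_k$ along $u_k$. Since $g_{k+j}^Tq_{k+j}=-1$, we also have $g_{k+j}^Tu_k=O(\varepsilon_k)$.

Let $x^\circ$ be the projection of $z^\circ$ on this line, and choose the sign in $\hat e=\pm u_k$ so that $\hat e\to e$. Suppressing $k$, define

$$n_j=\frac{g_{k+j}}{\|g_{k+j}\|},\quad\lambda_j=\hat e^T(x_{k+j}-x^\circ),\quad w_j=\frac{x_{k+j}-x^\circ}{\lambda_j},\quad h_j=-\lambda_jn_j^Tw_j .$$

Then $n_j\to\nu$, $\lambda_j\to\ell/a_j$, $w_j=\hat e+O(\varepsilon_k)$ and $h_j=O(\varepsilon_k)$. Pass to a further subsequence on which $h_j/(\ell\varepsilon_k)$ has a limit $\pi_j$ for every $j$. The numbers $D_{ij}=n_i^T(x_{k+j}-x_{k+i})$ are $O(\varepsilon_k)$ and satisfy

$$\frac{D_{ij}}{\lambda_j}+\frac{D_{ji}}{\lambda_i}=(n_i-n_j)^T(w_j-w_i)+(h_i-h_j)\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big).$$

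The first term on the right is $o(\varepsilon_k)$. Thus

$$\frac{a_jD_{ij}+a_iD_{ji}}{\ell\varepsilon_k}\to-(\pi_i-\pi_j)(a_i-a_j), \tag{3.7}$$

and Lemma 2.2 yields (3.4). Finally, let $l_j=\|z_{j+1}-z_j\|=\ell|a_{j+1}-a_j|/(a_ja_{j+1})$. Then

$$D_{j,j+1}/\varepsilon_k\to-p_jl_j/a_j,\qquad D_{j+1,j}/\varepsilon_k\to-\bar\tau_jp_jl_j/a_{j+1}.$$

Substitution in (3.7) gives (3.3). $\square$

For the rest of this section we work only with these sequences and omit the bars.

**Theorem 3.3.** *Methods (1.4) and (1.5) satisfy (1.9) if $\theta\le1+1/\sigma_2$. If $f$ is convex or real analytic, they satisfy (1.9) for every $\theta$.*

*Proof.* If (1.9) fails, Lemma 3.2 applies. When $\theta\le1+1/\sigma_2$ we have $\theta_j\omega_j\le1$. So $0<v_j<1$ implies $b_j>0$, and then $v_{j+1}>0$ by (3.1). Hence $\{a_j\}$ is eventually monotone and converges, a contradiction.

A differentiable convex function has a constant gradient on any segment where it is constant. An analytic function that is constant on a nontrivial segment of $\mathcal L$ is constant on a whole line, although $\mathcal L$ is bounded. Both cases contradict the last assertion of Lemma 3.2. $\square$

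If $f$ is pseudoconvex, its stationary points are global minimizers. Then (1.9) implies that $f(x_k)\to\min f$ and $g_k\to0$. Thus the case $\theta=0$ extends [6, Theorem 3.3] from uniformly convex to pseudoconvex functions.

For the Wolfe line search, Theorem 3.3 stops at $\theta=1$. Beyond that value the method may reverse at both ends of a segment, and we need (3.3) and (3.4). From now on we consider method (1.4) with

$$2\le\theta\le\min\{\theta^*,\ 1+\sigma_1^{-1/2}\}. \tag{3.8}$$

The lower bound is no restriction, because increasing $\theta$ weakens (1.8). Note that (3.3) and (3.4) imply

$$\tau_j\ge-(a_{j+1}/a_j)^2. \tag{3.9}$$

Call $j$ a *peak* if $v_j<0$. There are infinitely many peaks, since $\{a_j\}$ does not converge. Put $W_j=p_ja_j^2$.

**Lemma 3.4.** *Suppose that (3.8) holds, and let $i<m$ be consecutive peaks. Then $b_i<0$, $m\ge i+2$, and*

$$\pi_m-\pi_i=-\frac{p_i}{a_i^2}+\frac{c_ip_i}{a_{i+1}^2}+S \tag{3.10}$$

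*with $S>0$. If $\theta>4$, then $SW_m\ge p_{i+1}^2$.*

*Proof.* We have $b_i=v_i(1-\theta_i\omega_iv_i)$, which is negative if $\tau_i\ge0$. If $\tau_i=-h^2$ with $h>0$, then (3.9) gives $|v_i|\le1/h-1$, and so

$$\omega_iv_i\le\frac h{1+h}\le\frac{\sqrt{\sigma_1}}{1+\sqrt{\sigma_1}}\le\frac1\theta .$$

As $b_i\ne0$, we again have $b_i<0$. By (3.1), it follows that $m\ge i+2$, that $b_j>0$ for $i<j<m-1$, and that $b_{m-1}<0$. The last inequality requires $\theta\omega_{m-1}>1$, and hence $\tau_{m-1}>0$.

Put $\kappa_j=\pi_j+(\operatorname{sgn}v_j)p_j/a_j^2$. Relations (3.1) and (3.3) give

$$\kappa_{j+1}=\kappa_j+(\operatorname{sgn}v_{j+1})\frac{c_jp_j}{a_{j+1}^2},\qquad\pi_m=\kappa_{m-1}+\frac{\tau_{m-1}p_{m-1}}{a_m^2}.$$

So (3.10) holds with $S=S_{i+1}$, where

$$S_j=\sum_{l=j}^{m-2}\frac{c_lp_l}{a_{l+1}^2}+\frac{\tau_{m-1}p_{m-1}}{a_m^2}>0 .$$

Now let $\theta>4$. We prove $S_jW_m\ge p_j^2$ for $j=m-1,\dots,i+1$ by backward induction. Write $\tau=\tau_{m-1}$. Since $|b_{m-1}|\le\theta\omega_{m-1}-1$,

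$$\frac{p_m}{p_{m-1}}\ge\tau+\frac{(1+\tau)^2}{\theta\tau-1-\tau}\ge\frac1\tau. \tag{3.11}$$

The second inequality is clear for $\tau\ge1$. For $\tau<1$ it follows from $\theta\tau\le(1+\tau)/(1-\tau)$, which holds by (1.10). Thus $S_{m-1}W_m=\tau p_{m-1}p_m\ge p_{m-1}^2$.

If $\tau\le2/3$, then (3.11) gives $p_m/p_{m-1}\ge3/2$. If $\tau>2/3$, then $\theta\le\theta^*=3+2\sqrt2<6$, and the middle expression in (3.11) exceeds $2/3+4/5$. In either case

$$W_m\ge\tfrac{22}{15}W_{m-1}. \tag{3.12}$$

Next let $i<j<m-1$. From (3.8) and $\theta>4$ we get $\sigma_1<1/9$ and $\theta\sigma_1/(1-\sigma_1)<1/2$. Hence $0<b_j\le3v_j/2$. If $b_j\le1$, then $p_{j+1}\ge p_j$ by (3.1). If $b_j>1$, then $\tau_j<0$ and $v_j>2/3$, so that

$$a_{j+1}>3a_j,\qquad p_{j+1}\ge p_j/b_j\ge\tfrac23p_j,\qquad c_j\ge\tfrac{16}{27}.$$

In both cases $W_{j+1}\ge W_j$. With (3.12) and the induction hypothesis, this gives

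$$S_jW_m\ge p_{j+1}^2+\tfrac{22}{15}\,c_jp_jp_{j+1}.$$

The right side is at least $p_j^2$. This is immediate if $b_j\le1$, and for $b_j>1$ it follows from $\frac49+\frac{22}{15}\cdot\frac{32}{81}>1$. $\square$

Define

$$G(\pi)=\int_0^\pi\sup\big(\{\gamma^4\}\cup\{a_j^4:\pi_j\le w\}\big)\,dw .$$

This is an increasing homeomorphism of $R$. By (3.4), the integrand is at least $a_i^4$ to the right of $\pi_i$ and at most $a_i^4$ to its left. Therefore

$$G(\pi)-G(\pi_i)\ge a_i^4(\pi-\pi_i)\qquad\text{for all }\pi\text{ and }i. \tag{3.13}$$

Let $\mu=0$ if $\theta\le4$ and $\mu=\rho$ otherwise, and put $V_j=G(\pi_j)+\mu^2W_j$.

**Lemma 3.5.** *Suppose that (3.8) holds. There is a constant $c>0$ such that $V_m-V_i\ge cp_i$ for all consecutive peaks $i<m$.*

*Proof.* Write $r=a_{i+1}/a_i<1$, $\tau=\tau_i$, $\omega=\omega_i$ and

$$Y=r^2/c_i=(1-\omega)(1-r)\big(r+\theta_i\omega(1-r)\big)>0 .$$

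By (3.13), Lemma 3.4 and the arithmetic–geometric mean inequality,

$$V_m-V_i\ge W_i\Big(\frac1Y-1-\mu^2\Big)+a_i^4S+\mu^2W_m\ge W_i\Big[\frac1Y+2\mu\frac{p_{i+1}}{p_i}-1-\mu^2\Big]. \tag{3.14}$$

It suffices to bound the bracket away from zero.

If $\omega<0$, then (3.9) gives $Y\le r/(1+r)$. If $0\le\theta\omega<1/2$, then $Y\le(1-r^2)/2$. In these cases the bracket is at least $1-\mu^2>0$.

If $\theta\omega\ge1/2$, then $Y\le\theta\omega(1-\omega)(1-r^2)$, and so

$$\frac1Y\ge\frac{(1+\tau)^2}{\theta\tau}+\frac{4r^2}\theta .$$

Also $p_{i+1}/p_i\ge\tau$. The bracket is therefore at least $4\gamma^2/(\theta\Gamma^2)$, provided that

$$\frac{(1+\tau)^2}{\theta\tau}+2\mu\tau\ge1+\mu^2\qquad\text{for }0<\tau\le\sigma_2. \tag{3.15}$$

For $\theta\le4$ this is clear. For $\mu=\rho$ we may replace $\theta$ by $\theta^*$. The left side is then convex in $\tau$, and at $\tau=\rho$ it has the value $1+\rho^2$ and the derivative $(\rho^2+2\rho-1)/\rho$. This derivative is zero if $\rho=\sqrt2-1$. Otherwise it is negative, and $\tau\le\sigma_2=\rho$. Hence (3.15) holds. $\square$

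**Theorem 3.6.** *Method (1.4) satisfies (1.9) if $\theta\le\min\{\theta^*,1+\sigma_1^{-1/2}\}$.*

*Proof.* Suppose not, and assume (3.8) as we may. Let $i<m$ be consecutive peaks. By (3.4), $\pi_{i+1}\le\dots\le\pi_m$. By (3.3) and $\tau_ip_i\le p_{i+1}$,

$$\pi_j\ge\pi_i-(p_i+p_{i+1})/\gamma^2\qquad\text{for }i\le j\le m. \tag{3.16}$$

Since $a_{i+1}<\dots<a_m$, relation (3.2) and the inequality $w\le e^w$ give

$$p_{i+1}\le e^{C\Gamma}p_m. \tag{3.17}$$

Along the peaks, $V_i$ increases strictly to a limit $V_\infty\le\infty$. If $V_\infty=\infty$, then $\pi_i\to\infty$ along the peaks because $W_i$ is bounded, and (3.16) gives $\pi_j\to\infty$. If $V_\infty<\infty$, then Lemma 3.5 gives $p_i\to0$ and hence $\pi_i\to G^{-1}(V_\infty)$ along the peaks. By (3.16) and (3.17), $\liminf_j\pi_j\ge G^{-1}(V_\infty)$.

Every peak $i$ has $G(\pi_i)\le V_i<V_\infty$. So in both cases $\pi_j>\pi_i$ for all large $j$, and then $a_j\ge a_i$ by (3.4). It follows that

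$$\liminf_ja_j\ge\sup\{a_i: i\text{ is a peak}\}\ge\limsup_ja_j .$$

Thus $\{a_j\}$ converges, contrary to Lemma 3.2. $\square$

Theorems 3.3 and 3.6 give the lower bounds in (1.11)–(1.13). They cover the untruncated Dai–Kou and Hager–Zhang methods under every Wolfe line search. For these two methods descent is automatic by (2.5).

## 4. Counterexamples

In this section we fix $t\ge0$, $\theta>1/4$ and one of the formulas (1.4) and (1.5), and we take

$$t_k=t+\theta\|y_k\|^2/s_k^Ty_k. \tag{4.1}$$

By (2.5), all search directions satisfy the sufficient descent condition.

Our objective is adapted from the classical functions with straight, nonparallel level lines; see Fenchel [8] and Arrow and Enthoven [2]. Let $R>1$. Choose $\psi\in C^\infty$ that vanishes on $[1,R]$, has $\psi''>0$ elsewhere, and has $\psi''=1$ outside a bounded set. Choose a convex $\chi\in C^\infty$ and $\eta_0>0$ such that $\chi(\eta)=\eta$ for $\eta\ge-\eta_0$, $\chi''=1$ near $-\infty$, and $2\min\chi>-\min_\xi(\xi^2+2\psi(\xi))$. For $x=(\xi,\eta)$, define

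$$U(x)=\psi(\xi)+\chi(\eta),\qquad f(x)=\sqrt{\xi^2+2U(x)}-\xi. \tag{4.2}$$

Then $f$ is infinitely differentiable on the plane, $\xi+f>0$, and

$$U=\xi f+\tfrac12f^2,\qquad(\xi+f)\nabla f=\big(\psi'(\xi)-f,\ \chi'(\eta)\big). \tag{4.3}$$

The inequality $f\le c$ implies $U\le c\xi+c^2/2$, so all level sets are bounded.

The function is also pseudoconvex. Indeed, let $c=f(x)$ and $\nabla f(x)^T(x'-x)\ge0$. The convex function $U-c\xi-c^2/2$ vanishes at $x$, and its gradient there is a positive multiple of $\nabla f(x)$. It is therefore nonnegative at $x'$, which gives $f(x')\ge c$.

On the segment $[1,R]\times\{0\}$ we have $f=0$ and $\nabla f=(0,1/\xi)$. The iterates will move back and forth near this segment according to the following pattern.

A *cycle* is a periodic sequence $(\xi_j,\zeta_j,\tau_j)$ with $\xi_0=R$, $\xi_j\in[1,R]$, $\xi_{j+1}\ne\xi_j$ and $-\sigma_1<\tau_j<\sigma_2$. Put $r_j=\xi_j/\xi_{j+1}$, $v_j=1-1/r_j$ and $\omega_j=\tau_j/(1+\tau_j)$. Define $b_j$ by (2.6) with $\theta'=\theta$, and let $c_j=(1+\tau_j)/|b_j|$. Each step $j$ must be of one of two kinds.

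- *Passing step:* $\xi_{j+1}$ lies strictly between $\xi_j$ and $\xi_{j+2}$, and $b_j>0$, $\tau_j=-\zeta_jr_j^2$, $\zeta_{j+1}=1$.
- *Turning step:* $\xi_{j+1}\in\{1,R\}$, $b_j<0$, $\tau_j>0$, and

$$\theta v_j^2(1-2\omega_j)+v_j>0,\qquad\zeta_{j+1}=\frac{c_j-\zeta_jr_j^2}{c_j+\tau_j}\in(0,1). \tag{4.4}$$

The cycle is *contracting* if the product $P$ of the numbers $c_j-\tau_j\operatorname{sgn}b_j$ over one period is less than 1.

**Lemma 4.1.** *Suppose that a contracting cycle exists and that $\delta<\min_j\zeta_jr_j$. Then there is a pseudoconvex $C^\infty$ function of two variables with bounded level sets on which the method has a run satisfying (1.2), (1.6), (1.7), (4.1) and $\inf_k\|g_k\|>0$.*

*Proof.* For a point $x=(\xi,\eta)$ with $\eta>-\eta_0$ and a descent direction $d$, write $u=d/\|d\|=(u',u'')$ and $\varepsilon=-\nabla f(x)^Tu$. We say that $(x,d)$ has *type $j$* if $u'$ has the sign of $\xi_{j+1}-\xi_j$ and

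$$\xi=\xi_j\ \text{ if }1<\xi_j<R,\qquad\psi'(\xi)=-(\operatorname{sgn}u')(1-\zeta_j)\xi_j\varepsilon\ \text{ if }\xi_j\in\{1,R\}.$$

*One step.* Consider any sequence of pairs of type $j$ with $f=f(x)\to0$ and $\varepsilon\to0$. Then $\xi\to\xi_j$, and (4.3) gives $\eta\to0$ and $|u'|\to1$. Put $A=fu'-u''$. Multiplying the gradient in (4.3) by $u$, we obtain

$$A=(\xi+f)\varepsilon+\psi'(\xi)u'=(\xi_j\zeta_j+o(1))\,\varepsilon. \tag{4.5}$$

We choose the new point $x^+=(\xi^+,\eta^+)=x+\lambda u$ as follows. For a passing step, set $\tau=\tau_j$ and $\xi^+=\xi_{j+1}$. For a turning step, let $\tau$ range over a small closed interval centered at $\tau_j$, and let $\xi^+$ be the unique abscissa beyond $\xi_{j+1}$ with

$$|\psi'(\xi^+)|=\xi_{j+1}(\zeta_jr_j^2+\tau)\,\varepsilon. \tag{4.6}$$

Equation (4.6) also holds for a passing step, where both sides vanish. The limits below are uniform in $\tau$.

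We have $x^+\to(\xi_{j+1},0)$ and $\lambda u'\to\xi_{j+1}-\xi_j$. Since $\psi(\xi)\le|\psi'(\xi)|\operatorname{dist}(\xi,[1,R])$, both $\psi(\xi)$ and $\psi(\xi^+)$ are $o(\varepsilon)$. With $f^+=f(x^+)$, relations (4.3) give

$$(f-f^+)\Big(\xi^++\frac{f+f^+}2\Big)=\lambda A+\psi(\xi)-\psi(\xi^+),$$

$$(\xi^++f^+)\nabla f(x^+)^Tu=|\psi'(\xi^+)u'|-A+(f-f^+)u'.$$

Inserting (4.5) and (4.6), we find

$$\frac{f-f^+}{\lambda\varepsilon}\to\zeta_jr_j,\qquad\frac{\nabla f(x^+)^Tu}{\varepsilon}\to\tau. \tag{4.7}$$

So (1.6) and (1.7) eventually hold.

Let $\omega,b,c$ be the values of $\omega_j,b_j,c_j$ with $\tau$ in place of $\tau_j$. By (2.3) and (2.6), the next direction satisfies

$$u^+-(\operatorname{sgn}b)u\to0,\qquad\varepsilon^+/\varepsilon\to c-\tau\operatorname{sgn}b. \tag{4.8}$$

After a passing step, the new pair therefore has type $j+1$. After a turning step,

$$1-\frac{|\psi'(\xi^+)|}{\xi_{j+1}\varepsilon^+}\to\frac{c-\zeta_jr_j^2}{c+\tau}=\frac{1-\zeta_jr_j^2(1-\omega)|b|}{1+\omega|b|}. \tag{4.9}$$

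At $\tau=\tau_j$ the limit equals $\zeta_{j+1}>0$. It is strictly decreasing near $\tau_j$, because $\omega|b|$ increases and, by the first condition in (4.4), so does $(1-\omega)|b|$. The left side of (4.9) is continuous in $\tau$. Hence it equals $\zeta_{j+1}$ for suitable values of $\tau$ tending to $\tau_j$, and then the new pair has type $j+1$.

*Iteration.* The sequence above was arbitrary. So there are $h>0$, $C_1>0$ and numbers $m_j>0$, with product less than 1 over a period, that have the following property. Every pair of type $j$ with $|f|\le h$ and $\varepsilon\le h$ has $\|\nabla f(x)\|\ge1/(2R)$, and it admits a step satisfying (1.6) and (1.7) to a pair of type $j+1$ with

$$\varepsilon^+\le m_j\varepsilon,\qquad0<f-f^+\le C_1\varepsilon .$$

Suppose that $(x_2,d_2)$ has type 0, that $f(x_2)=0$, and that $\varepsilon_2$ is small enough. Then $\varepsilon_k$ is bounded by a geometric sequence, and the total decrease of $f$ is $O(\varepsilon_2)$. Thus the bounds $|f|\le h$ and $\varepsilon\le h$ are never violated, and the construction continues indefinitely.

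*The first step.* We must reach such a pair from $d_1=-g_1$. Fix a small $\varepsilon_2$ and put $w=(1-\zeta_0)R\varepsilon_2$. Choose $\xi>R$ with $\psi'(\xi)=w$, and set $x_2=(\xi,-\psi(\xi))$. Then $f(x_2)=0$ and $g_2=(w,1)/\xi$.

Along the half-line $x(\lambda)=x_2+\lambda(1,-w)$, $\lambda\ge0$, the product $g_2^T\nabla f(x(\lambda))$ has the sign of

$$w\psi'(\xi+\lambda)+\chi'(-\psi(\xi)-\lambda w)-wf(x(\lambda)).$$

This is positive at $\lambda=0$. For large $\lambda$ the sum of the first two terms is constant, so the expression tends to $-\infty$. Let $x_1$ be a point where it vanishes. Then $\nabla f(x_1)$ is parallel to $x_1-x_2$. Since $\chi(\eta)\ge\eta$ and $\psi$ is strictly convex on $(R,\infty)$, we have $U(x_1)>0$ and hence $f(x_1)>0$. By pseudoconvexity, $-\nabla f(x_1)$ is a positive multiple of $x_2-x_1$.

Define $N>0$ by $\varepsilon_2^{-2}=N^{-2}+\|g_2\|^{-2}$. Take a $C^\infty$ function $\Phi$ from the real line onto itself, with $\Phi'>0$, that is the identity on $(-\infty,f(x_1)/2]$ and satisfies

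$$\Phi'(f(x_1))\,\|\nabla f(x_1)\|=N,\qquad\Phi(f(x_1))\ge N\|x_2-x_1\| .$$

The final objective is $\Phi\circ f$. It is pseudoconvex, has bounded level sets, and agrees with $f$ near $\{f\le0\}$. The step from $x_1$ to $x_2$ satisfies (1.6), and it satisfies (1.7) because $g_2^Td_1=0$. For this step, (2.3) reads $q_2=-g_1/\|g_1\|^2-g_2/\|g_2\|^2$. So $\|q_2\|=1/\varepsilon_2$, and $(x_2,d_2)$ has type 0. $\square$

**Theorem 4.2.** *Let $\theta>\theta^*$ and $t\ge0$. For either of the methods (1.4) and (1.5) with parameters (4.1), and for all sufficiently small $\delta$, the conclusion of Lemma 4.1 holds.*

*Proof.* Choose $\tau\in(0,\rho)$ such that $E=\theta\tau/(1+\tau)$ satisfies $(1-\tau)E>1$. We use two turning steps, with $\xi_0=R$, $\xi_1=1$ and $\tau_0=\tau_1=\tau$. For large $R$, the first condition in (4.4) holds at both steps.

For method (1.4), put $D=1/R+E(1-1/R)^2$, which exceeds 1 for large $R$. Then $b_0=1-D$ and $b_1=1-R^2D$. The equations in (4.4) are solved by

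$$\zeta_0=\frac1{R^2D},\qquad\zeta_1=\frac1D,$$

since these values give $\zeta_jr_j^2=\zeta_{j+1}=1/(1+|b_j|)$. Furthermore,

$$P=\frac{(1+\tau D)(1+\tau R^2D)}{(D-1)(R^2D-1)}<1\quad\Longleftrightarrow\quad(1-\tau)D>1+R^{-2}. \tag{4.10}$$

This holds for large $R$, because $D\to E$. Lemma 4.1 then applies for $\delta<1/(RD)$.

For method (1.5), only $b_1$ changes, and it becomes $-E(R-1)^2$. In the unknowns $z=R^2\zeta_0$ and $\zeta_1$, the equations in (4.4) are

$$z+(c_0+\tau)\zeta_1=c_0,\qquad(c_1+\tau)z+\zeta_1=R^2c_1 .$$

As $R\to\infty$, the coefficients and right-hand sides have the same limits for the two methods. The determinant $1-P$ tends to $1-\tau(1+\tau E)/(E-1)>0$. Hence $(z,\zeta_1)\to(1/E,1/E)$ here too, and large $R$ gives a contracting cycle. $\square$

This completes the proof of (1.11) and (1.12). The Armijo constant need not be unusually small. Take $\delta=0.01$ and $\sigma_1=\sigma_2=0.1$, the values used in the experiments of [6]. For $\theta=13$, $\tau=0.099$ and $R=50$ we get $D=1.144\ldots$. Then (4.4) and (4.10) hold and $1/(RD)>0.017$, so method (1.4) can fail.

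For the strong Wolfe line search, a passing step brings the example closer to the bound of Theorem 3.3.

**Theorem 4.3.** *Let $\sigma_1=\sigma_2=\sigma$ and $t\ge0$. Suppose that $\sigma$ is sufficiently small and $\theta=(1+1/\sigma)(1+3\sigma^2)$, or that $\sigma=0.1$ and $\theta=11.66$. For either of the methods (1.4) and (1.5) with parameters (4.1), and for all sufficiently small $\delta$, the conclusion of Lemma 4.1 holds.*

*Proof.* Write $\theta=(1+1/\sigma)(1+e)$, where $0<e<\sigma$. We use period three, with $\xi_0=R$, $\xi_1=1$, $\xi_2=\sigma^{-1/2}$ and $\zeta_2=1$. Steps 0 and 2 are turning steps with $\tau_0=\tau_2=\tau<\sigma$, and step 1 is a passing step. The equations in (4.4) determine first $\zeta_0$ and then $\zeta_1$, and $\tau_1=-\zeta_1\sigma$.

Let $R\to\infty$ and $\tau\to\sigma$. The first condition in (4.4) eventually holds, and for both methods

$$b_0\to-e,\qquad\frac{b_2}{R^2}\to-\sigma(1+e),\qquad R^2\zeta_0\to z:=\frac{\sigma-e}{\sigma^2(1+e)}>0,$$

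$$\zeta_1\to\zeta:=\frac{1+\sigma-ez}{1+\sigma+\sigma e}<1 .$$

For method (1.4), $b_1$ tends to

$$b=\frac{\theta\zeta\sigma}{1-\zeta\sigma}(\sigma^{-1/2}-1)^2-(\sigma^{-1/2}-1),$$

and for method (1.5) its limit is larger. We therefore obtain a contracting cycle if $\zeta>0$, $b>0$ and

$$P_\infty:=\sigma\Big(\sigma+\frac{1+\sigma}e\Big)\Big(\zeta\sigma+\frac{1-\zeta\sigma}b\Big)<1 .$$

If $e=3\sigma^2$ and $\sigma\to0$, then $\zeta\to1$, $\sigma b\to1$ and $P_\infty\to2/3$. If $\sigma=0.1$ and $e=0.06$, then $\zeta=0.789\ldots$, $b=2.51\ldots$ and $P_\infty=0.82\ldots$. $\square$

This proves the upper bound in (1.13). Table 4.1 lists the resulting bounds for several line searches.

**Table 4.1.** Proved bounds on $\Theta(\sigma_1,\sigma_2)$.

| Line search | $\sigma_1$ | $\sigma_2$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Wolfe | at most 0.04 | $\infty$ | $3+2\sqrt2$ | $3+2\sqrt2$ |
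| Wolfe | 0.1 | $\infty$ | 4.16 | $3+2\sqrt2$ |
| Wolfe | 0.9 | $\infty$ | 2.05 | $3+2\sqrt2$ |
| Strong Wolfe | 0.1 | 0.1 | 11 | 11.66 |

The examples satisfy the smoothness, boundedness and sufficient descent hypotheses of [6, Theorem 3.6]. So that theorem does not extend to the parameters in Theorems 4.2 and 4.3, even for pseudoconvex functions of two variables. By Theorem 3.3, no quasiconvex example with a bounded level set can be convex or real analytic.

Two questions are not settled here. When $\sigma_1>(\theta^*-1)^{-2}$ we have bounds on $\Theta$, but not its exact value. Also, $\Theta$ refers to all Armijo constants together, and the threshold for one fixed $\delta$ may be larger.

## References

1. Andrei N (2011) Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization. Bull Malays Math Sci Soc 34:319–330
2. Arrow KJ, Enthoven AC (1961) Quasi-concave programming. Econometrica 29:779–800
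3. Babaie-Kafaki S (2023) A survey on the Dai–Liao family of nonlinear conjugate gradient methods. RAIRO Oper Res 57:43–58
4. Babaie-Kafaki S, Kimiaei M, Aminifard Z (2026) From a scalar to a matrix setting for the Dai–Liao parameter. arXiv:2607.17337
5. Dai YH, Kou CX (2013) A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J Optim 23:296–320
6. Dai YH, Liao LZ (2001) New conjugacy conditions and related nonlinear conjugate gradient methods. Appl Math Optim 43:87–101
7. Diao R (2026) Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686
8. Fenchel W (1953) Convex Cones, Sets, and Functions. Lecture notes, Princeton University
9. Gilbert JC, Nocedal J (1992) Global convergence properties of conjugate gradient methods for optimization. SIAM J Optim 2:21–42
10. Hager WW, Zhang H (2005) A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J Optim 16:170–192
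11. Hager WW, Zhang H (2006) A survey of nonlinear conjugate gradient methods. Pac J Optim 2:35–58
12. Powell MJD (1977) Restart procedures for the conjugate gradient method. Math Programming 12:241–254
13. Powell MJD (1984) Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics 1066. Springer-Verlag, Berlin, pp 122–141
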